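# A Short Convergence Proof for the EM Algorithm in Dynamic SPECT

Claude

*Autonomous unpublished manuscript*

*Abstract*— We give a short, self-contained proof of the theorem of Bauschke, Noll, Celler, and Borwein that their Poisson EM algorithm for decaying activities converges to a maximum-likelihood estimate. As in their paper, the M step is exact, the starting point is strictly positive and has finite log-likelihood, and every unknown is seen by a bin with a positive count. The proof uses two first-order optimality conditions and the inequality $\log t\le t-1$. It allows nonunique solutions and solutions with zero coordinates, and it applies to any closed convex constraint set in the nonnegative orthant. For decaying activities we weaken the condition on the counts: it suffices that every unknown has a positive detection probability.

## I. INTRODUCTION

Dynamic single photon emission computed tomography (SPECT) seeks to recover a tracer distribution that changes while the camera moves around the patient. Each time frame is observed from few directions, so a model for the time course is needed. Bauschke, Noll, Celler, and Borwein [2] require only that the activity in each voxel be nonincreasing, and they compute the constrained maximum-likelihood estimate by the EM algorithm [8]. Their main result [2, Th. 1] says that, under their positivity assumptions, the iterates converge to such an estimate. For inconsistent data they refer to the reasoning used in the static case and omit the details.

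In the static case the only constraint is nonnegativity and the M step has a closed form. Convergence proofs may be found in [11], [9], [3], and [4]. The closest earlier work that allows convex constraints, and the simplest route to the theorem known to us, is that of Csiszár and Tusnády [7]. There one treats both steps as Kullback–Leibler projections, proves a three-point and a four-point property, and deduces convergence in the complete data space. Other Bregman distances are treated in [1], and nonconvex sets in [10]. Recently, Clerc *et al.* [6] studied the constrained iteration as mirror descent in logarithmic coordinates, using the Kurdyka–Łojasiewicz property and assuming bounded iterates.

The purpose of this paper is to prove the theorem directly in the space of activities. One calculation shows that an explicit function decreases at each step by at least the current likelihood gap. A second shows that this function controls the distance to a solution. We need neither the projection interpretation, nor the three-point property, nor Lagrange multipliers, nor continuity of the M step. Even the monotonicity of the likelihood is not used.

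Our descent inequality is a form of the five-point inequality of [7], and centering such an inequality at a cluster point is a standard device. The contribution is the direct derivation, together with a lower bound that gives convergence of the activities at once. Sections II–IV fix the notation, and Section V contains the whole convergence proof. Sections VI and VII treat zero counts and the Gaussian model. The Appendix compares the argument with that of [7].

## II. PROBABILISTIC MODEL

Let $x_{ik}$ be the activity of voxel $i=1,\dots,N$ during camera stop $k=1,\dots,S$. The count $y_{jk}\ge0$ in bin $j=1,\dots,M$ is a sample of a Poisson variable with mean
$$(Cx)_{jk}=\sum_i c_{ijk}x_{ik},$$
where the coefficients $c_{ijk}\geq 0$ are known. Put $(\Gamma x)_{ijk}=c_{ijk}x_{ik}$. The constraint set of [2] is the cone defined by
$$x_{i1}\ge x_{i2}\ge\dots\ge x_{iS}\ge0,\qquad i=1,\dots,N. \tag{1}$$
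Unless stated otherwise, $\Omega$ may be this cone or any other closed convex subset of $\mathbb R^{NS}_+$. The associated sets in the complete data space are
$$A=\Gamma(\Omega),\qquad B=\Big\{z\ge0:\ \sum_i z_{ijk}=y_{jk}\ \text{ for all }j,k\Big\}.$$

To shorten the formulas we absorb the stop into the other indices. Thus $i$ denotes a pair (voxel, stop), $j$ denotes a pair (bin, stop), and $c_{ij}=0$ if the two stops differ. Then $(Cx)_j=\sum_i c_{ij}x_i$. We write $x>0$ if all coordinates of $x$ are positive, and set
$$\tau_i=\sum_j c_{ij},\qquad J=\{j:\ y_j>0\}.$$
We use the following hypotheses.

- **(H1)** Every $\tau_i$ is positive, and for every $j\in J$ some $c_{ij}$ is positive.
- **(H2)** For every $i$ there is a $j\in J$ with $c_{ij}>0$.

These add nothing to the assumptions of [2]. Hypothesis (H1) is contained in formulas (1) and (5) there. Hypothesis (H2), together with positivity of the starting point, is formula (7) there at the first iteration.

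## III. MAXIMUM LIKELIHOOD

Up to a constant, the negative log-likelihood is
$$\phi(x)=\langle\tau,x\rangle-\sum_{j\in J}y_j\log (Cx)_j, \tag{2}$$
and the estimation problem is
$$(\mathrm{ML})\qquad\text{minimize }\phi(x)\quad\text{subject to }x\in\Omega .$$
The function $\phi:\Omega\to(-\infty,+\infty]$ is continuous and, by (H1), finite at every $x>0$. Since $\tau>0$, the linear term outgrows the logarithms, so the sublevel sets of $\phi$ are compact. Hence (ML) has a solution whenever $\Omega$ contains a positive point.

Near any point where it is finite, expression (2) is smooth, and
$$\nabla\phi(x)=\tau-\rho(x),\qquad \rho_i(x):=\sum_{j\in J}\frac{c_{ij}y_j}{(Cx)_j}. \tag{3}$$
By (H2), $\rho(x)>0$.

## IV. THE EM ALGORITHM

Let $x\in\Omega$ with $\phi(x)<\infty$. One iteration consists of two steps.

1) *E step:* Form the array
$$z_{ij}(x)=y_j\,\frac{c_{ij}x_i}{(Cx)_j}\quad(j\in J),\qquad z_{ij}(x)=0\quad(j\notin J). \tag{4}$$
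Its marginal sums are
$$\sum_i z_{ij}(x)=y_j,\qquad \sum_j z_{ij}(x)=\rho_i(x)x_i=:\sigma_i(x). \tag{5}$$

2) *M step:* Let $x^+$ minimize, over $w\in\Omega$, the function
$$\psi(w)=\sum_i\big(\tau_iw_i-\sigma_i(x)\log w_i\big). \tag{6}$$

If $x>0$, then $\sigma(x)>0$. Each term of (6) is then strictly convex and tends to $+\infty$ as $w_i\to0$ or $w_i\to\infty$. So $x^+$ exists, is unique, and is positive. A positive starting point $x^1\in\Omega$ therefore determines the sequences
$$x^{\alpha+1}=(x^\alpha)^+,\qquad v^\alpha=\Gamma x^\alpha,\qquad z^\alpha=z(x^\alpha).$$

## V. CONVERGENCE

Assume (H1) and (H2). For $u\in\Omega$ with $\phi(u)<\infty$ and for $x>0$, define
$$V(u,x)=\langle\tau,x-u\rangle+\sum_i\sigma_i(u)\log\frac{u_i}{x_i}. \tag{7}$$
If $u_i=0$, then $\sigma_i(u)=0$ and the corresponding logarithmic term is read as zero. In particular, $V(u,x)\to0$ as $x\to u$, even when $u$ has zero coordinates.

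*Lemma 1:* Let $u,x\in\Omega$ with $\phi(u)<\infty$ and $x>0$. Then
$$V(u,x)-V(u,x^+)\ \ge\ \phi(x)-\phi(u). \tag{8}$$

*Proof:* All sums over $j$ run over $J$. Put
$$t_{ij}=\frac{x_i}{x_i^+}\cdot\frac{(Cu)_j}{(Cx)_j}>0 .$$
By (4), $z_{ij}(x)\,u_i/x_i^+=z_{ij}(u)\,t_{ij}$. By (5), the arrays $z(x)$ and $z(u)$ have the same total. Since $\Omega$ is convex, the derivative of $\psi$ at its minimizer $x^+$ in the direction $u-x^+$ is nonnegative. This is the first inequality in
$$
\begin{aligned}
\langle\tau,u-x^+\rangle
&\ \ge\ \sum_{i,j}z_{ij}(x)\Big(\frac{u_i}{x_i^+}-1\Big)
\ =\ \sum_{i,j}z_{ij}(u)\,(t_{ij}-1)\\
&\ \ge\ \sum_{i,j}z_{ij}(u)\log t_{ij}
\ =\ \sum_i\sigma_i(u)\log\frac{x_i}{x_i^+}+\sum_jy_j\log\frac{(Cu)_j}{(Cx)_j}.
\end{aligned}
$$
The last equality uses (5). Adding $\langle\tau,x-u\rangle$ and rearranging, we get
$$\langle\tau,x-x^+\rangle-\sum_i\sigma_i(u)\log\frac{x_i}{x_i^+}\ \ge\ \langle\tau,x-u\rangle+\sum_jy_j\log\frac{(Cu)_j}{(Cx)_j},$$
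which is (8). $\square$

*Lemma 2:* Let $u$ solve (ML), and let $x\in\Omega$, $x>0$. Then
$$V(u,x)\ \ge\ \sum_i\rho_i(u)\big(\sqrt{x_i}-\sqrt{u_i}\big)^2. \tag{9}$$

*Proof:* Optimality of $u$ and (3) give $\langle\tau,x-u\rangle\ge\langle\rho(u),x-u\rangle$. As $\sigma_i(u)=\rho_i(u)u_i$, it follows that
$$V(u,x)\ \ge\ \sum_i\rho_i(u)\Big(x_i-u_i+u_i\log\frac{u_i}{x_i}\Big).$$
It remains to use $u_i\log(u_i/x_i)\ge2u_i-2\sqrt{u_ix_i}$. This is trivial if $u_i=0$, and otherwise it is $\log t\le t-1$ at $t=\sqrt{x_i/u_i}$. $\square$

We can now prove the main result. For the cone (1) it gives [2, Th. 1].

*Theorem 1:* Assume (H1) and (H2). Let $\Omega\subset\mathbb R_+^{NS}$ be closed and convex, and let $x^1\in\Omega$, $x^1>0$. Then the Poisson EM iterates $x^\alpha$ converge to a solution $\bar x$ of (ML). Moreover,
$$v^\alpha\to\Gamma\bar x\in A,\qquad z^\alpha\to z(\bar x)\in B .$$

*Proof:* Let $u$ be any solution. Summing (8) along the iterates, and using $V(u,x^\alpha)\ge0$ from (9), we obtain
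$$\sum_{\alpha\ge1}\big(\phi(x^\alpha)-\phi(u)\big)\ \le\ V(u,x^1)<\infty. \tag{10}$$
The terms are nonnegative, so $\phi(x^\alpha)\to\min_\Omega\phi$. By compactness of the sublevel sets, a subsequence of $x^\alpha$ converges to a solution $\bar x$.

Now take $u=\bar x$. By (8), the sequence $V(\bar x,x^\alpha)$ is nonincreasing. It tends to zero along the subsequence, so the whole sequence tends to zero. Since $\rho(\bar x)>0$, (9) gives $x^\alpha\to\bar x$.

Finally, $\Gamma$ is linear, and (4) is continuous at $\bar x$ because $(C\bar x)_j>0$ for $j\in J$. This gives the limits of $v^\alpha$ and $z^\alpha$, and $z(\bar x)\in B$ by (5). $\square$

*Remark:* In the static case $\Omega$ is the whole orthant, and a solution satisfies $\sigma_i(u)=\tau_iu_i$. Then $V(u,x)$ is the $\tau$-weighted Kullback–Leibler distance, and (8) is the inequality on which the static proofs rest (see [4, Sec. 11]). Under the constraints (1), the identity $\sigma_i(u)=\tau_iu_i$ can fail. This is why the logarithms in (7) carry the weights $\sigma_i(u)$.

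*Remark:* If one adds the classical fact that $\phi(x^\alpha)$ is nonincreasing [8], then (10) gives $\phi(x^\alpha)-\phi(u)\le V(u,x^1)/\alpha$ for every solution $u$.

## VI. ZERO COUNTS

At low count rates, all bins that see a given voxel during a given stop may be empty. Then (H2) fails. For decaying activities this does not affect convergence. Logarithmic terms of (6) with coefficient zero are simply omitted.

*Proposition 1:* Let $\Omega$ be the cone (1), and let $x^1\in\Omega$, $x^1>0$. Under (H1) alone, the iterates are uniquely defined and the conclusions of Theorem 1 hold.

*Proof:* Call $i$ *silent* if $c_{ij}=0$ for all $j\in J$. A silent coordinate has no influence on (4), and it enters $\phi$ and $\psi$ only through the linear term. If all coordinates are silent, then $x^\alpha=0$ for $\alpha\ge2$, and this point solves (ML).

Otherwise, let $\xi$ denote the nonsilent part of $x\in\Omega$. It ranges over a cone $\Omega'$ of the form (1), with the silent stops of each voxel left out. Among the points of $\Omega$ with nonsilent part $\xi$ there is a coordinatewise least one, $L\xi$. In it, each silent coordinate equals the next nonsilent coordinate of the same voxel, or zero if there is none. The map $L$ is linear. Since $\tau>0$, the minimizers of $\phi$ or $\psi$ on $\Omega$ are exactly the points $L\xi$ for which $\xi$ minimizes $\phi\circ L$ or $\psi\circ L$, respectively, on $\Omega'$.

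These two functions have the forms (2) and (6), with $\tau_i$ replaced by $(L^{T}\tau)_i\ge\tau_i$. They thus belong to the model in which the silent coordinates are deleted and one bin is added, with count zero and coefficients $(L^T\tau)_i-\tau_i$. That model satisfies (H1) and (H2). By Theorem 1, its iterates $\xi^\alpha$ converge to a minimizer $\bar\xi$ of $\phi\circ L$. Hence $x^\alpha=L\xi^\alpha$, $\alpha\ge2$, converges to the solution $L\bar\xi$ of (ML). The limits of $v^\alpha$ and $z^\alpha$ follow as before. $\square$

## VII. THE LEAST SQUARES APPROACH

The Gaussian result [2, Th. 2] belongs to the classical theory of orthogonal alternating projections [5]. For completeness we show that it, too, follows from the pattern of Section V.

We return to triple indices. The E step is now
$$z_{ijk}(x)=c_{ijk}x_{ik}+\frac1N\big(y_{jk}-(Cx)_{jk}\big),$$
which is the orthogonal projection of $\Gamma x$ onto the affine space $B'=\{z:\sum_iz_{ijk}=y_{jk}\text{ for all }j,k\}$. The M step takes $x^+$ to minimize $\|z(x)-\Gamma w\|$ over $w\in\Omega$. If $\tau>0$, then $\Gamma$ is injective, so $x^+$ exists and is unique.

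*Theorem 2:* Let $\tau>0$, let $\Omega\subset\mathbb R^{NS}_+$ be closed and convex, and let $x^1\in\Omega$. Then the Gaussian EM iterates converge to a minimizer $\bar x$ of $\|Cx-y\|$ on $\Omega$. Moreover, $v^\alpha\to\Gamma\bar x\in A$ and $z^\alpha\to z(\bar x)\in B'$.

*Proof:* For $u,x\in\Omega$, redefine
$$\phi(x)=\|z(x)-\Gamma x\|^2=\frac1N\|Cx-y\|^2,\qquad V(u,x)=\|z(u)-\Gamma x\|^2-\phi(u).$$
The entries of $Cx$ sum to $\langle\tau,x\rangle$, so $\phi$ has compact sublevel sets on $\Omega$. Put
$$p=z(x)-z(u),\qquad q=\Gamma u-z(u),\qquad r=\Gamma x^+-z(u).$$
Optimality of $x^+$ gives $\langle p-r,q-r\rangle\le0$, and Pythagoras' theorem gives $\|z(u)-\Gamma x\|^2=\|p\|^2+\phi(x)$. Therefore
$$
\begin{aligned}
V(u,x)-V(u,x^+)-\phi(x)+\phi(u)&=\|p\|^2+\|q\|^2-\|r\|^2\\
&=\|p+q-r\|^2-2\langle p-r,q-r\rangle\ \ge\ 0,
\end{aligned}
$$
which is (8). If $u$ minimizes $\phi$ on $\Omega$, expanding the square gives
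$$V(u,x)=\langle\nabla\phi(u),x-u\rangle+\|\Gamma(x-u)\|^2\ \ge\ \|\Gamma(x-u)\|^2 .$$
As $\Gamma$ is injective, this bound replaces (9), and we conclude as in the proof of Theorem 1. $\square$

## VIII. CONCLUSION

Under the positivity assumptions of [2], convergence of the Poisson EM algorithm follows from two first-order conditions. That of the M step is tested at a solution, and that of the likelihood problem is tested at an iterate. Only closedness and convexity of the constraint set are used. Theorem 1 therefore also covers, under the same hypotheses, increasing profiles and profiles with a prescribed peak time. It does not cover the nonconvex model of [2], in which sums of exponentials with unknown rates are fitted.

## APPENDIX

We outline the route through alternating projections [7], to show what our proof takes from it and what it avoids. Nothing here is used above. Let
$$d(a,b)=\sum_l\big(a_l\log(a_l/b_l)-a_l+b_l\big)$$
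be the Kullback–Leibler distance. For the present problem, that route has five steps.

1) Identify the E and M steps with projections for $d$ onto $B$ and $A$, and identify (ML) with the minimization of $d$ on $B\times A$.

2) Prove the three-point property: for $b\in B$,
$$d(b,\Gamma x)=d(b,z(x))+d(z(x),\Gamma x).$$

3) Prove the four-point property: for $a\in A$ and $b\in B$,
$$d(b,\Gamma x^+)\le d(b,z(x))+d(b,a).$$

4) Combine these to show that $d(b,z^\alpha)$ is nonincreasing for an optimal pair $(b,a)$, and deduce from a cluster point that $z^\alpha$ converges.

5) Transfer the convergence to $v^\alpha$ and $x^\alpha$, allowing for zero entries in the limit.

The link with Section V is the identity $V(u,x)=d(z(u),\Gamma x)-d(z(u),\Gamma u)$. Combining 2) and 3) with $b=z(u)$ and $a=\Gamma u$ gives (8), so that inequality is not new. The use of a first-order condition followed by $\log t\le t-1$ also comes from the usual proof of 3).

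The saving comes from using only the pairs $(z(u),\Gamma u)$ from the outset. For these, the ratio $t_{ij}$ is a voxel factor times a bin factor. Its logarithm splits into the two sums that make up (8), so steps 1) and 2) disappear. The cluster point argument of 4) is then applied to the activities themselves, where Lemma 2 makes step 5) unnecessary. Finally, $t_{ij}$ stays positive and finite when $u_i=0$, so solutions on the boundary need no separate analysis.
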